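# The largest number of negative entries of a copositive ±1 tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m$th order $n$-dimensional symmetric tensor has $N=\binom{m+n-1}{m}$ independent entries. We ask how many of them can be $-1$ when the tensor is copositive and all its entries are $\pm1$. For every fixed $n\ge3$ and all sufficiently large $m$, the answer is exactly $\lfloor (N-1)/2\rfloor$, and it is attained by $2^{(1-o(1))N}$ strictly copositive tensors. Hence a complete criterion by entrywise lower bounds, of the kind Song and Liu used for $(m,n)=(4,3)$, needs $2^{(1-o(1))N}$ cases in this range. The proof rests on a one-sided rounding theorem with an optimal constant. For fixed even $m$ and growing $n$, the answer is instead $N/2-\Theta(n^{m/2})$.

## 1. Introduction

Copositive tensors, introduced by Qi [10], occur in polynomial optimization, in complementarity problems and in the study of vacuum stability. A convenient way to prove that a tensor is copositive is to compare it entrywise with a copositive tensor whose entries are $\pm1$. This paper determines how many negative entries such a comparison can allow.

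Let $\Delta=\{\alpha\in\mathbb N^n:|\alpha|=m\}$ and $N=|\Delta|$, where $m,n\ge 2$. For a symmetric tensor $\mathcal T$, write $t_\alpha$ for the entry in which each subscript $i$ occurs $\alpha_i$ times. Entries are always counted once for each $\alpha$. Then
$$\mathcal Tx^m=\sum_{\alpha\in\Delta}t_\alpha B_\alpha(x),\qquad B_\alpha(x)=\frac{m!}{\alpha!}x^\alpha .$$

**Definition 1.1.** A symmetric tensor $\mathcal T$ is

- (i) *copositive* if $\mathcal Tx^m\ge0$ on $\mathbb R^n_+$;
- (ii) *strictly copositive* if $\mathcal Tx^m>0$ on $\mathbb R^n_+\setminus\{0\}$;
- (iii) a *sign tensor* if $t_\alpha=\pm1$ for all $\alpha$.

Let $\nu(m,n)$ be the largest number of entries equal to $-1$ in a copositive sign tensor.

**Theorem 1.1** (Baston [1]). *A symmetric $\pm1$ matrix with unit diagonal is copositive exactly when the graph of its negative entries has no triangle.*

By Mantel's theorem [9], it follows that $\nu(2,n)=\lfloor n^2/4\rfloor$, with a unique extremal matrix up to permutation. Hoffman and Pereira [7] extended Theorem 1.1 to the entries $-1,0,1$. Song and Liu [12] studied its analogue for $m=4$, $n=3$, and Sheng and Song [11] treated further cases of that size. The following test is typical. It allows six of the fifteen entries to be negative.

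**Theorem 1.2** (Song–Liu [12, Corollary 3.6]). *For $m=4$ and $n=3$, the bounds $t_{iiii},t_{iijj},t_{iijk}\ge1$ and $t_{iiij}\ge-1$, for all distinct $i,j,k$, imply copositivity.*

There is a simple upper bound on $\nu$. Put $s(\mathcal T)=\sum_\alpha t_\alpha$. Each $B_\alpha$ has mean $1/N$ on the standard simplex $S$, so a nonzero copositive tensor has $s(\mathcal T)>0$. Therefore
$$\nu(m,n)\le\lfloor (N-1)/2\rfloor. \tag{1.1}$$
Equality requires a sign tensor with $s(\mathcal T)\le2$. Its form must be nonnegative on $S$, equal $1$ at the vertices, and have mean at most $2/N$. The analogue of Mantel's example falls well short: for even $m$, the form $(x_1+x_2-x_3)^m$ has $s=m/2+1$.

The closest analytic work we know is that of Güntürk and Li, who used $\Sigma\Delta$ quantization [2, 3] to approximate functions by $\pm1$ combinations of Bernstein polynomials, on an interval [4] and on a cube [5]. We use their observation that errors with many vanishing moments almost disappear in the Bernstein basis. Their estimates, however, allow errors of either sign and deteriorate at the boundary. Here the error must have one sign on the whole simplex, and the sum of its coefficients must stay bounded.

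Section 2 constructs the two-dimensional tensors that we need. Section 3 proves a one-sided rounding theorem (Theorem 3.1). We deduce that, for fixed $n\ge3$ and large $m$, the bound (1.1) is attained by $2^{(1-o(1))N}$ tensors (Theorem 3.2). Some restriction on $m$ is necessary: equality forces $m\ge n/162$, and it fails for $(m,n)=(4,3)$, where six is optimal (Theorem 3.3). Finally, we obtain a lower bound on the length of entrywise criteria and an approximation result for general tensors (Corollaries 3.4 and 3.5).

## 2. Copositivity of some $m$th order 2-dimensional tensors

Let $\mathcal E_\alpha$ be the tensor with entry $1$ at $\alpha$ and $0$ elsewhere. In this section $i\ne j$ and $v=e_j-e_i$. A tensor supported on the indices $\alpha+lv$ gives a form in $x_i,x_j$, multiplied by a monomial in the other variables.

The first lemma uses a sparse filter of the kind introduced by Güntürk [3].

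**Lemma 2.1.** *Let $K\ge2$ be even and $\theta>0$. There is a polynomial $g(\rho)=\sum_l g_l\rho^l=(1-\rho)^Kq(\rho)$ with $g_0=1$ and $q>0$ on $[0,\infty)$, such that among the $g_l$ with $l\ge1$ the positive ones have sum at most $\theta$ and the negative ones have sum at least $-1-\theta$.*

**Proof.** Let $\ell_a$ be the Lagrange polynomials for the $K$ nodes $a=1,J,2J,\dots,(K-1)J$, where $J$ is a large integer. Put $g(\rho)=1-\sum_a\ell_a(0)\rho^a$. Then $\sum_lg_lP(l)=0$ whenever $\deg P<K$, so $(1-\rho)^K$ divides $g$.

Since $g$ has $K+1$ terms, Descartes' rule allows at most $K$ positive roots, counted with multiplicity. Thus $q$ has none, and $q(0)=1$. As $J\to\infty$, $\ell_1(0)\to1$ and the other $\ell_a(0)$ tend to $0$. This gives the first bound, and $g(1)=0$ gives the second. ∎

**Lemma 2.2.** *Let $K\ge 2$ be even, and let $g=(1-\rho)^Kq$ be a polynomial with $q>0$ on $[0,\infty)$. There are $C,d_0>0$, depending only on $g$, such that*
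$$\sum_lg_l\mathcal E_{\alpha+lv}+Cd^{-K/2}\mathcal E_\alpha$$
*is copositive whenever $\alpha_i,\alpha_j\ge d\ge d_0$.*

**Proof.** Let $w=\deg g$ and $d_0\ge w$. By continuity it suffices to consider $x>0$. With $\rho=\alpha_ix_j/(\alpha_jx_i)$,
$$\frac{B_{\alpha+lv}(x)}{B_\alpha(x)}=\rho^l\varphi_l,\qquad \varphi_l=\prod_{a=0}^{l-1}\Big(1-\frac a{\alpha_i}\Big)\prod_{a=1}^{l}\Big(1+\frac a{\alpha_j}\Big)^{-1}.$$
We must show that $\sum_lg_l\varphi_l\rho^l\ge-Cd^{-K/2}$. For $\rho\ge2$ we have $g(\rho)\ge c\rho^w$ with $c>0$, and $\varphi_l=1+O(1/d)$. So the sum is positive if $d_0$ is large.

Let $\rho\le2$, and expand $\varphi_l$ in powers of $1/\alpha_i$ and $1/\alpha_j$. The part of $\log\varphi_l$ of degree $r\ge1$ is a polynomial in $l$ of degree at most $r+1\le2r$. Hence, for $0\le l\le w$,
$$\varphi_l=1+\sum_{r=1}^{K/2-1}P_r(l)+O(d^{-K/2}),$$
where $P_r$ has degree at most $2r$ and coefficients $O(d^{-r})$. For $a\le2r$, the polynomial $\sum_lg_ll^a\rho^l=(\rho\,\partial_\rho)^ag$ is divisible by $(1-\rho)^{K-2r}$. Putting $z=\sqrt d\,|1-\rho|$, we obtain constants $c',C'>0$ with
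$$\sum_lg_l\varphi_l\rho^l\ge d^{-K/2}\Big(c'z^K-C'\sum_{r=1}^{K/2}z^{K-2r}\Big).$$
The bracket is bounded below for $z\ge0$. ∎

When $\alpha_j$ is small, we use a classical extremal polynomial for the Laguerre weight instead.

**Lemma 2.3.** *Let $p\ge1$ be an integer, $\alpha_i\ge4p$ and $h=\alpha_j$. There is a copositive tensor $\mathcal F_\alpha=\sum_{l=0}^{2p}c_l\mathcal E_{\alpha+lv}$ with*
$$c_0=1,\qquad |c_l|\le C_p,\qquad s(\mathcal F_\alpha)\le\binom{h+p+1}{p}^{-1}+\frac{C_p}{\alpha_i},$$
*where $C_p$ depends only on $p$.*

**Proof.** Write $(a)_l=a(a+1)\cdots(a+l-1)$, and take the normalized Laguerre polynomial
$$F(z)=\binom{h+p+1}{p}^{-1}L_p^{(h+1)}(z)=\sum_{l=0}^p\binom pl\frac{(-z)^l}{(h+2)_l}.$$
Define $\mathcal F_\alpha x^m=B_\alpha(x)F(\alpha_ix_j/x_i)^2$. This is a polynomial, and it is nonnegative on $\mathbb R^n_+$. If $F^2=\sum_l f_lz^l$, then
$$c_l=f_l\,(h+1)_l\prod_{a=0}^{l-1}(1-a/\alpha_i)^{-1},\qquad |f_l|(h+1)_l\le4^p\Big(\frac{h+2p}{h+2}\Big)^{l}\le4^pp^{2p}.$$
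Thus $c_l=f_l(h+1)_l+O_p(1/\alpha_i)$.

By [13, §5.1], $L_p^{(h+1)}=\sum_{l=0}^pL_l^{(h)}$, and the $L_l^{(h)}$ are orthogonal for the weight $z^he^{-z}/h!$, with squared norms $\binom{h+l}{l}$. These squared norms sum to $\binom{h+p+1}p$. Hence
$$\sum_lf_l(h+1)_l=\frac1{h!}\int_0^\infty F(z)^2z^he^{-z}\,dz=\binom{h+p+1}{p}^{-1}.\qquad ∎$$

The last lemma provides the pattern used near a vertex of $S$. It is an alternating sequence, cut off as in Euler summation. For odd $k$, define the polynomial
$$u(\rho)=\sum_lu_l\rho^l=\frac{1+\rho^k\big((1-\rho)/2\big)^{2n-1}}{1+\rho}.$$

**Lemma 2.4.** *We have $u_l=(-1)^l$ for $l<k$, $|u_l|\le1-2^{1-2n}$ for $l\ge k$, and*
$$\sum_lu_l\binom{l+n-2}{n-2}=2^{1-n}.\tag{2.1}$$
*Put $b_l=\binom ml x^{m-l}y^l$. There is $C_0=C_0(n)>0$ such that, if $k$ is large in terms of $n$ and $m$ is large in terms of $n,k$, then*
$$R(x,y)=\sum_lu_lb_l+C_0\sum_{k\le l\le m/2}l^{-n}b_l$$
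*is positive for $x>0$, $y\ge0$.*

**Proof.** Expansion gives
$$u_l=(-1)^l\Big(1-2^{1-2n}\sum_{0\le a\le l-k}\binom{2n-1}a\Big),$$
which proves the first two claims.

The sum in (2.1) is the value at $\rho=1$ of $\frac1{(n-2)!}\partial_\rho^{\,n-2}(\rho^{n-2}u)$. This operator sends $1/(1+\rho)$ to $(1+\rho)^{1-n}$. The rest of $u$ vanishes to order $2n-1$ at $1$, so it contributes nothing.

For positivity, let $x+y=1$ and use the power series identity
$$u(\rho)=\sum_{l\ge0}(-\rho)^l+2^{1-2n}\sum_{l\ge k,\ l\text{ odd}}\rho^l(1-\rho)^{2n}.$$
Apply Lemma 2.2, with $g=(1-\rho)^{2n}$, $\alpha=(m-l,l)$ and $d=l$, to the terms of the second sum with $l\le m/2$. This determines $C_0$. The other terms of that sum affect only coefficients of index greater than $m/2$, and change each by at most $1$ in total. So for $y\le1/8$,
$$R(x,y)\ge(x-y)^m-\sum_{l>m/2}b_l\ge(x-y)^m-(4xy)^{m/2}\ge\Big(\frac9{16}\Big)^{m/2}-\Big(\frac7{16}\Big)^{m/2}>0.$$
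For $1/8\le y<1$ and $l<k+2n$, we have $b_l/b_{l+1}=O_{n,k}(1/m)$. Since $\deg u<k+2n$, the term $C_0(k+2n)^{-n}b_{k+2n}$ exceeds $\sum_l|u_l|b_l$ for large $m$. ∎

## 3. Copositivity of $m$th order $n$-dimensional sign tensors

### 3.1. One-sided rounding

Fix an even integer $K$. Call $\mathcal W=(w_\alpha)$ *balanced* if $\sum_\alpha w_\alpha P(\alpha)=0$ for every polynomial $P$ of degree less than $K$. In particular, $s(\mathcal W)=0$. Write $\|\mathcal W\|_1=\sum_\alpha|w_\alpha|$. Distances are measured in the maximum norm.

**Lemma 3.1.** *Let $\mathcal W$ be balanced, with support of diameter at most $D$. Suppose that each coordinate is either constant on the support or at least $d$ throughout it, where $D,d\ge1$. Then*
$$|\mathcal Wx^m|\le C_{n,K}\sqrt m\,\|\mathcal W\|_1\,(D/\sqrt d)^K\qquad(x\in S).$$

**Proof.** Let $I$ be the set of nonconstant coordinates, and put $\lambda_i=mx_i$. If $\lambda_i<d/4$ for some $i\in I$, then on the support
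$$B_\alpha(x)\le\binom m{\alpha_i}x_i^{\alpha_i}\le(e\lambda_i/\alpha_i)^{\alpha_i}\le(e/4)^d,$$
which suffices.

Otherwise write $B_\alpha(x)=\kappa\prod_ie^{-\lambda_i}\lambda_i^{\alpha_i}/\alpha_i!$, where $\kappa=m!\,e^m/m^m\le e\sqrt m$. The factors with $i\notin I$ are constant on the support and at most $1$. Fourier inversion of the other factors gives
$$|\mathcal Wx^m|\le\kappa\sup_{\theta\in[-\pi,\pi]^I}\Big|\sum_\alpha w_\alpha e^{-\mathrm i\alpha_I\cdot\theta}\Big|\prod_{i\in I}e^{-\lambda_i(1-\cos\theta_i)}.$$
By Taylor's formula at a point of the support, the sum has modulus at most $\|\mathcal W\|_1(D\|\theta\|_1)^K$. The product is at most $\exp(-d\|\theta\|_2^2/(2\pi^2))$. Maximizing over $\theta$ finishes the proof. ∎

Balanced tensors will come from interpolation. Suppose all but $r+1$ coordinates of $\alpha$ are fixed, and use $r$ of the others as coordinates in $\mathbb Z^r$. A *grid of spacing $\sigma$* is a translate $\Gamma$ of $\sigma\{0,\dots,K-1\}^r$. Let $\ell_\gamma$, $\gamma\in\Gamma$, be its product Lagrange polynomials. By scaling, $\ell_\gamma=O(1)$ and $\nabla\ell_\gamma=O(1/\sigma)$ within distance $O(\sigma)$ of $\Gamma$.

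For $\Gamma\subset\Delta$ and $\mathcal V=(V_\alpha)$ supported in this lattice, put
$$\Pi_\Gamma\mathcal V=\sum_{\gamma\in\Gamma}\Big(\sum_\alpha V_\alpha\ell_\gamma(\alpha)\Big)\mathcal E_\gamma.$$
A *cube* $Q$ is a translate of $\{0,\dots,K\sigma-1\}^r$. It is the disjoint union of $\sigma^r$ grids. Let $\Pi_Q$ be the average of their operators, so that
$$(\Pi_Q\mathcal V)_\gamma=\sigma^{-r}\sum_\alpha V_\alpha\ell_\gamma(\alpha)\qquad(\gamma\in Q).\tag{3.1}$$
Interpolation reproduces polynomials of degree less than $K$. Hence $\Pi_\Gamma\mathcal V-\mathcal V$ and $\Pi_Q\mathcal V-\mathcal V$ are balanced.

The *depth* of $\alpha$ is $\operatorname{dep}\alpha=m-\max_i\alpha_i$.

**Theorem 3.1.** *Let $n\ge2$ and $0<\eta,\varepsilon<1$. Fix $k\ge k_0(n,\eta,\varepsilon)$, and let $m\ge m_0(n,\eta,\varepsilon,k)$. Suppose that $\mathcal A=(a_\alpha)$ satisfies*
$$a_\alpha=\pm1\ \text{ if }\operatorname{dep}\alpha<k,\qquad |a_\alpha|\le1-\eta\ \text{ if }\operatorname{dep}\alpha\ge k.$$
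*Then there is a sign tensor $\mathcal T$ such that $\mathcal T-\mathcal A$ is copositive and $s(\mathcal T-\mathcal A)<2+\varepsilon$. As $m\to\infty$, the number of such $\mathcal T$ is at least*
$$2^{-o(N)}\prod_\alpha\frac2{1+|a_\alpha|}.$$

The constant $2$ is optimal. If $s(\mathcal A)$ is an integer with the parity of $N$, then $s(\mathcal T-\mathcal A)$ is a positive even integer.

**Proof.** Implied constants may depend on $n,\eta,\varepsilon,k$, but not on $m$ or $\mathcal A$. Put
$$K=160n^2,\quad M=\lfloor m^{1/(20n)}\rfloor,\quad\sigma=\lfloor M^{1/4}\rfloor,\quad\tau=m^{-1/8},\quad\delta=\frac{\varepsilon}{4N}.$$

Divide the indices of depth greater than $nM$ into *cells*, according to the label $\beta=(\min(\alpha_i,M))_{i=1}^n$. There are at most $(M+1)^n$ cells. For each cell, the set $I=\{i:\beta_i=M\}$ has at least two elements. The cell consists of the lattice points of the polytope
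$$\Omega=\Big\{\alpha\in\mathbb R^n:\ \sum_i\alpha_i=m,\ \ \alpha_j=\beta_j\ (j\notin I),\ \ M\le\alpha_i\le m-nM-1\ (i\in I)\Big\}.$$
We view $\Omega$ in $\mathbb R^r$, where $r=|I|-1$.

Choose in each cell a *hub*, an index whose coordinates in $I$ differ by at most $1$. The *central ball* is the ball of radius $m/(4n^2)$ about the hub. On it, all coordinates in $I$ are at least $m/(2n)$, so it lies in $\Omega$. Fix a grid $\Gamma$ of spacing $\lfloor m^{1/4}\rfloor$ containing the hub. This grid lies in the central ball.

We change $\mathcal A$ into a sign tensor in four steps, and then verify the conclusions.

*Step 1: a positive reserve.* Add $\mathcal Z=\delta\sum_{\operatorname{dep}\alpha\ge k}\mathcal E_\alpha$. In every cell, also add $\tau$ to each entry on $\Gamma$. The sum $s$ increases by at most $\varepsilon/4+O(M^n\tau)=\varepsilon/4+o(1)$. Entries of depth at least $k$ now have modulus at most $1-\eta/2$.

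*Step 2: rounding near the vertices.* For $k\le\operatorname{dep}\alpha\le m/3$, let $\alpha_i$ be the largest coordinate. Let $j$ be the first position of a largest remaining coordinate, and put $v=e_j-e_i$. The move $\alpha\mapsto\alpha+v$ preserves $i,j$ and raises the depth by one. So these indices split into disjoint *rays*.

Take $g$ from Lemma 2.1 with $\theta=\eta/4$. Since $\alpha_i,\alpha_j\ge d:=(\operatorname{dep}\alpha)/n$, Lemma 2.2 shows, for large $k_0$, that
$$\mathcal G_\alpha=\frac{\sum_lg_l\mathcal E_{\alpha+lv}+Cd^{-K/2}\mathcal E_\alpha}{1+Cd^{-K/2}}$$
is copositive. Its entry at $\alpha$ is $1$, and $s(\mathcal G_\alpha)\le Cd^{-K/2}$.

Visit the indices with $k\le\operatorname{dep}\alpha\le nM$ in order of increasing depth. At $\alpha$, add $U\mathcal G_\alpha$, choosing $U\in[0,2]$ so that the entry becomes $\pm1$. To see that this is possible, note that for each $l\ge1$ the entry has received at most one contribution, equal to $g_l$ times a number in $[0,2]$. By Lemma 2.1, it therefore lies in
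$$\big[-1+\eta/2-2(1+\eta/4),\ 1-\eta/2+\eta/2\big]=[-3,1].$$
There are at most $n(l+1)^{n-2}$ indices of depth $l$. Hence $s$ increases by at most $C_{n,\eta}\sum_{l\ge k}l^{n-2-K/2}$, which is at most $\varepsilon/4$ for large $k_0$.

On each ray that was used, let $\mathcal V$ be the part of these additions lying at depth greater than $nM$. It is supported on the first $O(1)$ such indices, and $\|\mathcal V\|_1=O(1)$. Let $Q$ be the first $K\sigma$ such indices, and add $\Pi_Q\mathcal V-\mathcal V$.

Now all entries of depth at most $nM$ are signs. By (3.1), all other entries are $a_\alpha+o(1)$, uniformly.

*Step 3: correcting the sum in each cell.* By dominated convergence, we can fix $p=p(n,\varepsilon)$ with
$$2\sum_{h\ge0}(h+2)^n\binom{h+p+1}p^{-1}\le\frac\varepsilon4.$$
Visit the cells in order of increasing $|\beta|$. If $\beta\ne(M,\dots,M)$, choose $i\in I$, and choose $j\notin I$ with $h=\beta_j$ largest. Let $\mathcal F$ be the average of the tensors $\mathcal F_\alpha$ of Lemma 2.3 over the lattice points $\alpha$ of the central ball.

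The tensor $\mathcal F$ is copositive and has entries $O(1/m)$. Its entries in the present cell sum to $1$, and the rest of its support lies in later cells. Add $U\mathcal F$, choosing $U\in[0,2)$ so that the sum over the present cell becomes an integer with the parity of the cell's size. In the last cell, where $\beta=(M,\dots,M)$, achieve the same by spreading a nonnegative amount less than $2$ evenly over its entries.

At most $(h+2)^n$ cells have a given $h$. So $s$ increases by at most $2+\varepsilon/4+O(M^n/m)$. Each entry changes by $O(M^n/m)=o(1)$.

*Step 4: rounding each cell without changing its sum.* Tile $\mathbb Z^r$ by cubes of side $K\sigma$, and call a cube *inner* if it lies in $\Omega$. Every $z\in\Omega$ is within distance $O(\sigma)$ of an inner cube. Indeed, shrinking the central ball towards $z$ by the factor $8n^2K\sigma/m$ gives a ball of radius $2K\sigma$ inside $\Omega$, within distance $O(\sigma)$ of $z$.

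Assign each index of the cell to a nearest inner cube. This divides the cell into *blocks* of diameter $O(\sigma)$, each containing its own cube. Join two blocks if their distance is at most a sufficiently large constant times $\sigma$. The resulting graph has bounded degree. It is connected, as one sees by following segments in $\Omega$ in steps of length at most one. Choose a spanning tree rooted at the block containing the hub, and visit children before parents.

At a block other than the root, let $y_\alpha$ be the current entries. Choose independent random signs $t_\alpha$ with means $y_\alpha$. Put $\mathcal V=\sum(y_\alpha-t_\alpha)\mathcal E_\alpha$, summed over the block, and let $Q$ be the parent's cube. By (3.1) and Hoeffding's inequality [6], a given entry of $\Pi_Q\mathcal V$ exceeds $\sigma^{-1/4}$ in modulus with probability at most $2\exp(-c\sigma^{r-1/2})$. So with probability at least $1/2$,
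$$|(\Pi_Q\mathcal V)_\gamma|\le\sigma^{-1/4}\quad\text{for all }\gamma\in Q.\tag{3.2}$$
Take any signs satisfying (3.2), and add $\Pi_Q\mathcal V-\mathcal V$. This turns the block into signs and preserves the sum over the cell. Since each block has boundedly many children, we always have $y_\alpha=a_\alpha+o(1)\in[-1,1]$ when a block is visited.

By Step 3, the sum over the root is now an integer with the parity of the root's size. Its modulus is at most that size. Choose signs $t_\alpha$ on the root with this sum, define $\mathcal V$ as before, and subtract $\mathcal V$. Since $s(\mathcal V)=0$ and $\nabla\ell_\gamma=O(m^{-1/4})$ for the grid $\Gamma$, the entries of $\Pi_\Gamma\mathcal V$ are $O(\sigma^{r+1}m^{-1/4})=o(\tau)$. Together with the addition on $\Gamma$ in Step 1, this last change is
$$\Big(\tau\sum_{\gamma\in\Gamma}\mathcal E_\gamma-\Pi_\Gamma\mathcal V\Big)+(\Pi_\Gamma\mathcal V-\mathcal V).$$
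The first term has nonnegative entries, and the second is balanced.

We have obtained a sign tensor $\mathcal T$ with $s(\mathcal T-\mathcal A)\le2+3\varepsilon/4+o(1)<2+\varepsilon$.

*Copositivity.* By construction, $\mathcal T-\mathcal A$ is the sum of a copositive tensor and $\mathcal Z+\mathcal W$, where $\mathcal W$ is the sum of the balanced tensors from Steps 2 and 4. These are supported at depth greater than $nM$, and their norms $\|\cdot\|_1$ sum to $O(N)$.

Lemma 3.1 applies to each of them. For rays and for blocks other than roots, take $D=O(\sigma)$ and $d=M$. For roots, take $D=O(m^{1/4})$ and $d=m/(2n)$. In all cases $D/\sqrt d=O(M^{-1/4})$. Since $N=O(m^{n-1})$,
$$\sup_{x\in S}|\mathcal Wx^m|=O(\sqrt m\,NM^{-K/4})=O(m^{-n-1/2})=o(\delta).$$

Fix $x\in S$, and let $X$ be the multinomial random index with $\Pr(X=\alpha)=B_\alpha(x)$. If $\Pr(\operatorname{dep}X\ge k)\ge1/2$, then $\mathcal Zx^m\ge\delta/2$, so $(\mathcal Z+\mathcal W)x^m\ge0$.

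Otherwise, for some $i$, the binomial variable $Y=m-X_i$ satisfies
$$\omega:=\Pr(Y\ge k)\le1-\frac1{2n}.$$
Put $b=\lfloor M/k\rfloor$. Waiting for $k$ successes at a time shows that $\Pr(Y\ge M)\le\omega^b$. If $k\le Y<M$, then $\operatorname{dep}X=Y\ge k$. If $X$ lies in the support of $\mathcal W$, then $Y\ge M$. Therefore
$$(\mathcal Z+\mathcal W)x^m\ge\delta(\omega-\omega^b)-O(N)\,\omega^b\ge0,$$
because $\omega^{b-1}\le(1-1/(2n))^{b-1}$ decays faster than every power of $m$. Thus $\mathcal T-\mathcal A$ is copositive.

*Counting.* In a block other than a root, each sign pattern has probability at most $\prod(1+|y_\alpha|)/2$. So, whatever the earlier choices were, at least $\frac12\prod 2/(1+|y_\alpha|)$ patterns satisfy (3.2). There are at most $N/\sigma=o(N)$ blocks, and $y_\alpha=a_\alpha+o(1)$ uniformly. The roots and the indices of depth at most $nM$ together contain $O(M^n\sigma^n)=o(N)$ indices. Multiplying over the blocks gives the stated bound. ∎

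### 3.2. The largest number of negative entries

Rounding costs at most $2+\varepsilon$. By Lemma 2.4, the $n$ vertices cost only about $n2^{1-n}\le 3/4$ when $n\ge3$. The total is less than $3$, and this gives the main result.

**Theorem 3.2.** *Fix $n\ge3$. For all sufficiently large $m$,*
$$\nu(m,n)=\left\lfloor\frac{N-1}2\right\rfloor.$$
*As $m\to\infty$, this maximum is attained by $2^{(1-o(1))N}$ strictly copositive sign tensors.*

**Proof.** Let $\eta=2^{-2n}$ and $\varepsilon=1/8$, and fix an odd $k$ that is large in terms of $n$. With $R$ from Lemma 2.4, define
$$\mathcal Ax^m=\sum_{i=1}^nR\Big(x_i,\sum_{j\ne i}x_j\Big).$$
This tensor is strictly copositive.

If $l=\operatorname{dep}\alpha<m/2$, then $a_\alpha=u_l$ for $l<k$, and $a_\alpha=u_l+C_0l^{-n}$ for $l\ge k$. All other entries are $O(m^{-n})$. Hence $\mathcal A$ satisfies the hypotheses of Theorem 3.1.

For each $i$, exactly $\binom{l+n-2}{n-2}$ indices have $\alpha_i=m-l$. By (2.1),
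$$s(\mathcal A)\le n2^{1-n}+nC_0\sum_{l\ge k}l^{-n}\binom{l+n-2}{n-2}\le\frac34+O_n(1/k)\le\frac78.$$
The same count gives $\|\mathcal A\|_1=O_{n,k}(1)$, so $\prod_\alpha(1+|a_\alpha|)=O_{n,k}(1)$.

Theorem 3.1 now yields $2^{(1-o(1))N}$ strictly copositive sign tensors with $s(\mathcal T)<3$. Since $s(\mathcal T)$ is a positive integer, it is $1$ or $2$. Each of these tensors therefore has $(N-s(\mathcal T))/2=\lfloor(N-1)/2\rfloor$ negative entries, which matches (1.1). ∎

For $n=2$, equality in (1.1) holds for every $m$. Take $(x_1-x_2)^m$ for even $m$ and $(x_1-x_2)^m+2x_2^m$ for odd $m$. In higher dimensions the order cannot be arbitrary.

**Theorem 3.3.**

1. *For all $m,n\ge2$, we have $N-2\nu(m,n)\ge9^{-m}\sqrt N$. In particular, equality in (1.1) requires $m\ge n/162$.*
2. *For fixed even $m$ and $n\to\infty$, we have $\nu(m,n)=N/2-\Theta(n^{m/2})$.*
3. *$\nu(4,3)=6$.*

**Proof.** (1) Let $\mathcal T$ be a copositive sign tensor, and let $\xi_1,\dots,\xi_n$ be independent exponential variables with mean $1$. Then $f=\sum_\alpha t_\alpha\xi^\alpha/\alpha!$ is nonnegative and has mean $s(\mathcal T)$.

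The products $\prod_iL^{(0)}_{\alpha_i}(\xi_i)$, $\alpha\in\mathbb N^n$, are orthonormal. For $|\alpha|=m$, their coefficients in $f$ are $(-1)^mt_\alpha$. Hence $\|f\|_2\ge\sqrt N$.

Each $\xi_i$ can be written as half the sum of the squares of two independent standard Gaussians. Gaussian hypercontractivity [8, Chapter 5] states that $\|P\|_4\le3^{d/2}\|P\|_2$ for a polynomial $P$ of degree $d$ in such variables. Thus $\|f\|_4\le3^m\|f\|_2$. Hölder's inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ then gives
$$s(\mathcal T)=\|f\|_1\ge9^{-m}\|f\|_2\ge 9^{-m}\sqrt N.$$
If $s(\mathcal T)\le2$, then $(n/m)^m\le N\le4\cdot81^m$, so $n\le162m$.

(2) Let $a=\lceil n/2\rceil$. The form $(x_1+\dots+x_a-x_{a+1}-\dots-x_n)^m$ comes from a copositive sign tensor with
$$s=[z^m]\,(1-z)^{-a}(1+z)^{a-n}=\binom{a+m/2-1}{m/2}=O(n^{m/2}).$$
Combine this with (1).

(3) The form $(x_1+x_2-x_3)^4$ has six negative entries. In any copositive sign tensor the diagonal entries are $1$. Let $a,b,c$ count its negative entries of the types $t_{iiij}$, $t_{iijj}$, $t_{iijk}$, respectively.

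Evaluation at $e_i+e_j$ shows that $t_{iijj}=-1$ forces $t_{iiij}=t_{ijjj}=1$, as in [12, Lemma 2.2]. Thus $a\le6-2b$. Evaluation at $(1,1,1)$ gives $8a+12b+24c\le81$.

If $a+b+c\ge7$, these inequalities give $c\ge b+1$ and $56+16c\le81$. Hence $(a,b,c)=(6,0,1)$. We may assume $t_{1123}=-1$, and then the value at $(3,1,1)$ is $625-496-216<0$, a contradiction. ∎

### 3.3. Applications to criteria and to general tensors

After the diagonal is normalized to $1$, the sufficient conditions in [12, §3.3] are lists of *entrywise tests*, each of the form "$t_\alpha\ge c_\alpha$ for all $\alpha$". Normalization does not change a copositive sign tensor. Call a test *valid* if every sign tensor that passes it is copositive. The thresholds $c_\alpha$ may be arbitrary real numbers.

**Corollary 3.4.** *Fix $n\ge3$ and let $m\to\infty$. If every strictly copositive sign tensor passes at least one test in a list of valid entrywise tests, then the list has at least $2^{(1-o(1))N}$ members.*

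**Proof.** Suppose that two different extremal tensors from Theorem 3.2 pass the same test. Their entrywise minimum is a sign tensor that also passes it. This minimum has more than $\nu(m,n)$ negative entries, so the test is not valid. ∎

**Corollary 3.5.** *Fix $n\ge2$ and $0<\eta<1$. For every $m\ge 2$ and every $\mathcal A$ with all $|a_\alpha|\le1-\eta$, there are sign tensors $\mathcal T^-,\mathcal T^+$ such that*
$$\mathcal T^-x^m\le\mathcal Ax^m\le\mathcal T^+x^m\quad(x\in\mathbb R^n_+),\qquad s(\mathcal T^+-\mathcal T^-)\le C(n,\eta).$$
*The mean gap on $S$ is thus $O(m^{1-n})$, and this order is optimal for every such $\mathcal A$.*

**Proof.** Take $\varepsilon=1/2$ and $k=k_0$ in Theorem 3.1. Raise the boundedly many entries of depth less than $k$ to $1$, and apply the theorem to obtain $\mathcal T^+$. Doing the same for $-\mathcal A$ and changing signs gives $\mathcal T^-$. For the finitely many small $m$, use the constant sign tensors.

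For any pair satisfying the pointwise inequalities, $\mathcal T^+-\mathcal T^-$ is nonzero and copositive. Its sum is a positive even integer, so the mean gap is at least $2/N$. ∎

## 4. Conclusions

In each fixed dimension $n\ge3$ and for sufficiently large order, a copositive sign tensor can have as many negative entries as the averaging bound (1.1) permits. The extremal matrix is unique up to permutation, whereas here there are $2^{(1-o(1))N}$ extremal tensors. Each of them needs its own entrywise test.

We have not determined the least order from which (1.1) is attained. It grows at least linearly in $n$, while our construction needs a much larger order. For fixed odd $m$ and growing $n$, we have proved only the lower bound on $N-2\nu(m,n)$ in Theorem 3.3(1).
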